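# Agnostic min-sum clustering: a hierarchy makes the price of outliers logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance has the $(1+\alpha,\epsilon)$-property if every $(1+\alpha)$-approximate solution is $\epsilon$-close to an unknown target clustering. For $\alpha\le1$, Balcan and Braverman used this property to reach error $O(\delta)$, where $\delta=\epsilon/\alpha$, for the min-sum and correlation clustering objectives. They asked what happens when the property holds only after some unknown outliers are removed. Guarantees of this kind usually degrade linearly with the number of outliers.

We show that for metric min-sum the dependence can be logarithmic. Suppose there are $\rho$ arbitrary outliers per inlier, and measure error on the inliers. From the distances alone, we build in polynomial time one random hierarchy. For each inlier set fixed in advance, its best pruning has expected error $O(\delta\log(2+\rho/\delta))$. A short list of flat partitions achieves $O(\delta+\sqrt{\delta\rho})$, and a short list of $k$-clusterings achieves $O(\delta+\rho)$. For unrestricted $k$ and $\rho$ at least a constant times $\delta$, all three bounds are optimal up to constant factors, regardless of running time. For correlation clustering on complete graphs the dependence on $\rho$ is linear, even for hierarchies.

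## 1 Introduction

Objectives such as min-sum are usually optimized in the hope that a cheap solution will also be an accurate one. Balcan, Blum and Gupta [5] turned this hope into an assumption, the $(1+\alpha,\epsilon)$-property. They showed that it allows accurate clustering even where approximation is NP-hard. Balcan and Braverman [7] obtained such a result for min-sum with every $\alpha>0$ and arbitrary cluster sizes, and also for correlation clustering on complete graphs.

The property is fragile, since a few stray points can dominate the objective. The last question in [7] therefore concerns an *agnostic* model, where the property holds on an unknown subset of the data, the inliers. Balcan, Röglin and Teng [9] developed this model, with $k$-median as the main objective. They showed that a single answer is no longer possible in general, and gave short lists of clusterings whose error is linear in the fraction of outliers.

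Nothing is assumed about the outliers, so no algorithm can be expected to label them correctly. The meaningful question is how much they damage the clustering of the inliers. A linear bound allows each outlier to spoil an inlier, and it says nothing once outliers are the majority. We determine the true answer for min-sum. It depends sharply on the form of the output.

### 1.1 Our Results

Let $0<\alpha\le1$ and $\delta=\epsilon/\alpha$. Suppose there are at most $\rho$ outliers per inlier, where $\rho$ may be much larger than 1. For metric min-sum, with any $k$ and any cluster sizes, we obtain the following expected errors on the inliers. Here $\Delta$ is the ratio of the largest distance to the smallest positive one.

| Output | Error in polynomial time | Lower bound |
|---|---|---|
| One hierarchy (best pruning) | $O(\delta\log(2+\rho/\delta))$ | $\Omega(\min\{1,\delta\log(\rho/\delta)\})$ |
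| $O(\log(n\Delta))$ partitions | $O(\delta+\sqrt{\delta\rho})$ | $\Omega(\min\{1,\sqrt{\delta\rho}\})$ |
| $O(\log(n\Delta))$ $k$-clusterings | $O(\delta+\rho)$ | $\Omega(\min\{1,\rho\})$ |

The first row is our main result (Theorem 7). The error remains a small constant when outliers outnumber inliers by a factor $e^{\Omega(1/\delta)}$. The algorithm is not told $k$, $\alpha$, $\epsilon$, $\rho$ or the optimal cost. The same hierarchy gives the same bound for $k$-median.

The lower bounds (Theorem 11) hold when $\rho$ exceeds a constant multiple of $\delta$, on instances where $k$ is linear in $n$. They apply to algorithms that know all the parameters, have unlimited time, and return $2^{o(n)}$ answers. Thus one hierarchy can be far more accurate than any subexponential list of partitions.

The second row extends to the inductive setting (Theorem 10). Given a factor-two estimate of one scale parameter, $O(k(1+\rho)/\delta)$ random points suffice, whatever the size and diameter of the space.

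Correlation clustering behaves differently (Section 4). On complete graphs, error $O(\delta+\rho)$ is attainable given a bound on the number of outliers, but even hierarchies must have error $\Omega(\min\{1,\rho\})$. Without outliers, correlation clustering is the better behaved of the two objectives [7]. With many outliers the comparison is reversed.

### 1.2 Related Work

**Work on approximation stability:** The min-sum objective is studied under this assumption in [5, 7, 21], without outliers. Our Lemma 3 is a version of the merging lemma of [7], and the radii in Algorithm 2 also come from that paper. The closest agnostic work is [9]. Related guarantees include distributed clustering with outliers [4] and robust linkage [8]. We know of no earlier bound in the agnostic model that is sublinear in the number of outliers.

**Work on approximation algorithms:** Metric min-sum has an $O(\log n)$-approximation [12] and a fixed-parameter approximation scheme [18]. A version with outliers is treated in [10]. Such results bound the cost on points chosen by the algorithm. When outliers are numerous, those points need not include any inliers.

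**Other work on clustering:** Lists and hierarchies were proposed as outputs for target-based clustering in [6]. Learning from a minority of good data is studied in [15] under distributional assumptions.

**Random partitions:** Carving balls with truncated exponential radii is due to Bartal [11]. Separation bounds in terms of local growth appear in [1, 17, 19], and partitions with point-dependent radii appear in [2]. Lemma 5 uses these ideas. What we add is a way of stacking the partitions so that the bound at one scale does not involve the growth at larger scales. Algorithm 2 combines the center selection of Mettu and Plaxton [20] with a random threshold as in [14].

## 2 Definitions and Preliminaries

The input is a set $S$ of $n$ points. An unknown set $U\subseteq S$ of $u$ *inliers* carries a target clustering $\mathcal C_T$. A *$k$-clustering* is a partition into at most $k$ parts.

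For two partitions of $U$, match their parts one-to-one so as to maximize the total overlap, adding empty parts if needed. Their distance $dist$ is the fraction of points outside these overlaps. This is a metric. The *error* of a partition of $S$ is the distance from its restriction to $U$ to $\mathcal C_T$.

A *witness* for two partitions is a pair of inliers that is together in one and apart in the other. The two points of a witness cannot both lie in the overlaps, which gives the following.

**Fact 1** *Two partitions of $U$ with $q$ disjoint witnesses are at distance at least $q/u$.*

A *hierarchy* is a family of nonempty subsets of $S$, called nodes, that includes all singletons and in which any two nodes are nested or disjoint. A *pruning* is a partition of $S$ into nodes. The error of a hierarchy is the least error of a pruning.

**Min-sum clustering.** Here $S$ carries a metric $d$. Distinct points may be at distance zero. The cost of a $k$-clustering is the sum of $d(x,y)$ over unordered pairs in a common part. We write $B(x,r)$ for the closed ball in $S$. The smallest and largest positive distances are $d_{\min}$ and $d_{\max}$, and $\Delta=d_{\max}/d_{\min}$. The partition of $S$ into classes of points at distance zero is denoted $\mathcal Z$.

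**Correlation clustering.** Every pair in $S$ is labeled $+$ or $-$. The cost of a partition is the number of $+$ pairs it separates plus the number of $-$ pairs it keeps together. The number of parts is unrestricted.

**The agnostic property.** For either objective, OPT denotes the optimal cost of the instance induced on $U$.

**Definition 2** *The input has the $(1+\alpha,\epsilon,\rho)$-property with inlier set $U$ if $|S\setminus U|\le\rho u$ and every feasible clustering $\mathcal C$ of $U$ with cost at most $(1+\alpha)\mathrm{OPT}$ satisfies $dist(\mathcal C,\mathcal C_T)<\epsilon$.*

The case $\rho=0$ is the property studied in [5, 7]. Throughout, we take $0<\alpha\le 1$ and $\epsilon\ge1/u$, since smaller values of $\epsilon$ define the same property as $1/u$. We put $\delta=\epsilon/\alpha$ and assume $\delta\le1$, as otherwise the upper bounds are trivial.

Fix an optimal clustering $\mathcal C^*$ of $U$, with nonempty parts $C_i$ of sizes $s_i$. Every $(1+\alpha)$-approximation is at distance less than $2\epsilon$ from $\mathcal C^*$. Also $dist(\mathcal C^*,\mathcal C_T)<\delta$, so it suffices to bound distances to $\mathcal C^*$.

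Expectations are over the algorithm's random choices, with $U$ fixed beforehand. We count the sampling of a real number as one step. Constants in $O(\cdot)$ are absolute.

## 3 The Min-sum Clustering Problem

**General overview of our construction.** We first show that almost every optimal cluster owns a ball, its *territory*. The territories are disjoint, and a typical inlier is much closer to the center of its territory than to the boundary. It then suffices to find, inside each territory, one set that contains most of the cluster.

Outliers may fill the territories and hide every gap between clusters. We therefore cut the space at random. The chance that a random partition separates an inlier from its center depends only logarithmically on the number of nearby points. Disjointness ensures that each outlier is charged to at most one cluster.

The difficulty is that the territories have different, unknown radii. If partitions of all diameters are stacked in the usual way, the bound for a cluster involves the growth of the data at all larger scales, and this can cost a factor $\log n$. We instead index the levels by how readily they separate points, and let the diameter vary within each level.

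### 3.1 Properties of Min-Sum Clustering

Assume the $(1+\alpha,\epsilon,\rho)$-property, and set
$$\lambda=\frac{\mathrm{OPT}}{3\delta u},\qquad D_{ij}=\sum_{x\in C_i}\sum_{y\in C_j}d(x,y).$$
Call two clusters a *cheap pair* if $D_{ij}\le\lambda\max(s_i,s_j)$.

**Lemma 3** *We can discard clusters containing fewer than $8\epsilon u$ points in total so that no cheap pair remains.*

**Proof:** Take a maximal collection of disjoint cheap pairs and discard their clusters.

Consider one of these pairs, with $s_i\le s_j$, and an integer $1\le a\le\lceil s_j/2\rceil$. Move into $C_i$ the $a$ points of $C_j$ whose total distance to $C_i$ is least. The cost rises by at most $(a/s_j)D_{ij}\le a\lambda$. The move creates $a$ disjoint witnesses: pair $a-1$ moved points with points left in $C_j$, and pair the last moved point with a point of $C_i$.

Let $q=\lceil2\epsilon u\rceil\le3\epsilon u$. Suppose the numbers $\lceil s_j/2\rceil$ sum to at least $q$ over the collection. Then we can move exactly $q$ points, at an extra cost of at most $q\lambda\le\alpha\mathrm{OPT}$. By Fact 1 the result is at distance at least $2\epsilon$ from $\mathcal C^*$, which is impossible.

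So the sum is less than $2\epsilon u$. The lemma follows from $s_i+s_j\le4\lceil s_j/2\rceil$. ■

If $\mathrm{OPT}=0$, the remaining clusters lie in distinct parts of $\mathcal Z$, so $\mathcal Z$ has error at most $9\epsilon$. Our hierarchy and our list of partitions both contain $\mathcal Z$. We may therefore assume $\lambda>0$ when analyzing them.

Let $c_i\in C_i$ minimize $\sum_{x\in C_i}d(x,c_i)$, and let $w_i$ be this minimum. Define
$$R_i=\frac{\lambda}{4s_i},\qquad e_i=\frac{w_i}{R_i},\qquad m_i=|B(c_i,R_i)\setminus C_i|.$$
The ball $B(c_i,R_i)$ is the territory of $C_i$.

**Lemma 4** *There is a set $I$ of indices such that:*

*(a) $\sum_{i\notin I}s_i=O(\delta u)$.*

*(b) The territories with $i\in I$ are disjoint.*

*(c) $\sum_{i\in I}e_i\le24\delta u$. Each $i\in I$ has $e_i\le s_i/64$ and $|B(c_i,R_i/32)|\ge s_i/2$.*

*(d) $\sum_{i\in I}m_i\le(\rho+O(\delta))u$.*

**Proof:** The choice of $c_i$ gives $\sum_is_iw_i\le2\mathrm{OPT}$. Hence
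$$\sum_ie_i=\frac4\lambda\sum_is_iw_i\le24\delta u.$$
Let $I$ index the clusters that survive Lemma 3 and have $e_i\le s_i/64$. The second condition excludes at most $64\cdot24\delta u$ points, which proves (a). At most $32e_i$ points of $C_i$ are farther than $R_i/32$ from $c_i$, which completes (c).

For distinct $i,j\in I$ we have $w_i,w_j\le\lambda/256$. By the triangle inequality,
$$\lambda\max(s_i,s_j)<D_{ij}\le s_jw_i+s_iw_j+s_is_j\,d(c_i,c_j).$$
Therefore $d(c_i,c_j)>\lambda/(2\min(s_i,s_j))\ge R_i+R_j$, which proves (b).

By (b), no point is counted twice in (d). A counted point is an outlier, or lies in a cluster outside $I$, or lies in some $C_j$ with $j\in I$ but outside the territory of $C_j$. For each $j$ there are at most $e_j$ points of the last kind. So (d) follows from (a) and (c). ■

### 3.2 A Hierarchy for Min-Sum Clustering

Define the local growth
$$g(x,r)=\frac{|B(x,2r)|}{|B(x,r/8)|}.$$
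For a *rate* $\kappa>0$, let $r_\kappa(x)$ be the smallest $r=2^j$, with $j\in\mathbb Z$, such that
$$\kappa r\ge8\,(1+\ln g(x,r)).\tag{1}$$
This exists because $1\le g\le n$.

---

**Algorithm 1** Rate Hierarchy

**Input:** $(S,d)$.

For each power of two $\kappa$ between $16/d_{\max}$ and $64(1+\ln n)/d_{\min}$, build a partition $\mathcal P_\kappa$. Start with all points unassigned, and repeat until none is left:

- Choose an unassigned point $c$ for which $r=r_\kappa(c)$ is smallest.
- Draw $T\in[r/4,r/2]$ with density proportional to $e^{-\kappa t}$.
- Form a new part from the unassigned points of $B(c,T)$.

Let $\mathcal Q_\kappa$ be the common refinement of the $\mathcal P_{\kappa'}$ with $\kappa'\le\kappa$.

**Output:** The set $S$, the parts of all the $\mathcal Q_\kappa$, the parts of $\mathcal Z$, and all singletons.

---

The partitions $\mathcal Q_\kappa$ are nested and never separate points at distance zero, so the output is a hierarchy. There are $O(\log(n\Delta))$ rates, so the running time is polynomial in the input length.

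**Lemma 5** *The part of $\mathcal P_\kappa$ containing $x$ lies in $B(x,r_\kappa(x))$. Any two points $x,y$ are separated by $\mathcal P_\kappa$ with probability at most $2\kappa\,d(x,y)$.*

**Proof:** The center $c$ that captures $x$ was chosen while $x$ was unassigned. So its part has diameter at most $r_\kappa(c)\le r_\kappa(x)$.

For the second claim, condition on the history before a step at which $x$ and $y$ are both unassigned. Let $c$ be the next center and $r=r_\kappa(c)$. Let $a\le b$ be the distances from $c$ to the two points. If $a>r/2$, the step captures neither point.

Otherwise we use the fact that on $[r/4,r/2]$ the density of $T$ equals
$$\kappa\,(\Pr[T\ge t]+\theta_r),\qquad\text{where }\theta_r=\frac1{e^{\kappa r/4}-1}.$$
The step therefore separates the pair with probability
$$\Pr[a\le T<b]\le\kappa\,d(x,y)\,(\Pr[T\ge a]+\theta_r).\tag{2}$$
The event $T\ge a$ says that this step is the first to capture one of $x,y$. Exactly one step does so. Hence the terms $\Pr[T\ge a]$ have expected sum 1.

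It remains to sum $\theta_r$ over the centers within distance $r/2$ of $x$ or $y$. Fix $r$, and consider the centers $c$ with $r_\kappa(c)=r$ and $d(c,x)\le r/2$. They are more than $r/4$ apart, so their balls $B(c,r/8)$ are disjoint. Let $c'$ be the one whose ball has the fewest points. All these balls lie in $B(c',2r)$, so there are at most $g(c',r)$ of them.

Put $z=\kappa r/8$. By (1) we have $z\ge1$ and $g(c',r)\le e^{z-1}$. These centers thus contribute at most
$$\frac{e^{z-1}}{e^{2z}-1}=\frac1{2e\sinh z}\le\frac1{2ez}.$$
The possible values of $z$ are at least 1 and grow by factors of two, so the sum over $r$ is at most $1/e$. The same holds for $y$. Summing (2) gives the bound $(1+2/e)\,\kappa\,d(x,y)$. ■

The next statement holds in every finite metric space. Its bound depends only on the points inside $B(c,R)$.

**Theorem 6** *For every $c\in S$ and $R>0$, the output of Algorithm 1 has a node $A$ with $c\in A\subseteq B(c,R)$ such that, for all $x\in S$,*
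$$\Pr[x\notin A]\le256\,\frac{d(c,x)}{R}\left(1+\ln\frac{|B(c,R)|}{|B(c,R/32)|}\right).$$

**Proof:** If $R\ge d_{\max}$, take $A=S$. If $R<d_{\min}$, take the part of $\mathcal Z$ containing $c$. The bound then exceeds 1 for every $x\notin A$.

Otherwise, let $L$ be the expression in parentheses. Choose powers of two $r\in(R/4,R/2]$ and $\kappa\in[8L/r,16L/r)$. Then $16/R\le\kappa<64L/R$, so the algorithm uses the rate $\kappa$.

Since $1+\ln g(c,r)\le L$, condition (1) holds and $r_\kappa(c)\le r$. Let $A$ be the part of $\mathcal Q_\kappa$ containing $c$. Lemma 5 gives $A\subseteq B(c,R)$ and
$$\Pr[x\notin A]\le\sum_{\kappa'\le\kappa}2\kappa'd(c,x)\le4\kappa\,d(c,x)\le\frac{256L\,d(c,x)}R.\qquad■$$

**Theorem 7** *Suppose a metric min-sum instance has the $(1+\alpha,\epsilon,\rho)$-property with inlier set $U$. Then the hierarchy of Algorithm 1 has expected error $O(\delta\log(2+\rho/\delta))$ on $U$.*

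**Proof:** For $i\in I$, let $A_i$ be the node given by Theorem 6 for $c_i$ and $R_i$. These nodes are disjoint by Lemma 4(b). Complete them to a pruning with singletons. Matching $A_i$ to $C_i$ shows that the number of mismatched inliers is at most
$$\sum_{i\notin I}s_i+\sum_{i\in I}|C_i\setminus A_i|.\tag{3}$$
The first sum is $O(\delta u)$.

By Lemma 4(c), the ratio of ball sizes in Theorem 6 is at most $2(1+m_i/s_i)$. Summing over $x\in C_i$ gives
$$\mathbf E|C_i\setminus A_i|\le256\,e_i\,\bigl(2+\ln(1+m_i/s_i)\bigr).$$
Let $\theta=2+\rho/\delta$. By concavity, $\ln(1+y)\le\ln\theta+y/\theta$ for all $y\ge0$. Since $e_i\le s_i$, the second sum in (3) has expectation at most
$$256\Bigl((2+\ln\theta)\sum_{i\in I}e_i+\frac1\theta\sum_{i\in I}m_i\Bigr).$$
This is $O(\delta u\ln\theta)$ by Lemma 4(c) and (d). ■

**Note:** Theorem 7 also holds for $k$-median with centers in $U$, because its proof uses only the four conclusions of Lemma 4. Let $c_i$ be the optimal centers, and call a pair cheap if $d(c_i,c_j)\le\lambda$. Moving a point across a cheap pair costs at most $\lambda$, so Lemma 3 is unchanged. With $R_i=\lambda/2$, the surviving territories are disjoint and $\sum_ie_i=6\delta u$. The rest of Lemma 4 follows as before.

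### 3.3 Flat Partitions and the Inductive Setting

We now ask for partitions in place of a hierarchy. The next algorithm takes a scale $\mu>0$ and a nonzero measure $\omega$ on $S$. For now $\omega$ is the counting measure. In the inductive setting it will come from a sample.

---

**Algorithm 2** Random Threshold Partition

**Input:** $(S,d)$, $\omega$, $\mu$.

- Let $\tau(x)$ be the least $t>0$ with $t\cdot\omega(B(x,t))\ge\mu$.
- Scan the support of $\omega$ in nondecreasing order of $\tau$. Make $z$ a center if no earlier center is within distance $2\tau(z)$ of it.
- Draw $\beta$ uniformly from $[5,6]$. Assign each $x\in S$ to the first center within distance $\beta\tau(x)$ of it.

**Output:** The partition of $S$ by assigned center.

---

Inclusion of balls gives $|\tau(x)-\tau(y)|\le d(x,y)$. Each point $x$ is within $\tau(x)$ of a support point $y$, and $y$ is within $2\tau(y)\le4\tau(x)$ of a center. So every point is assigned. The scanning order makes the balls $B(z,\tau(z))$ around the centers disjoint.

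**Lemma 8** *Let $R\ge20\tau(c)$. Then $c$ is assigned to a center in $B(c,R)$. Any point $x$ is separated from $c$ with probability at most $221\,d(c,x)\,\omega(B(c,R))/\mu$.*

**Proof:** The first claim is immediate. Write $\tau=\tau(c)$, $h=d(c,x)$ and $V=\omega(B(c,R))$. We have $\tau V\ge\mu$, so the bound exceeds 1 if $h>\tau/2$. Assume $h\le\tau/2$. Then $\tau/2\le\tau(x)\le3\tau/2$.

The two points are separated only if $\beta$ lies between $d(c,z)/\tau$ and $d(x,z)/\tau(x)$ for some center $z$. One of these ratios is then at most 6, which forces $d(c,z)\le9.5\tau$.

For such a center, $\tau(z)\le10.5\tau$. Its ball $B(z,\tau(z))$ lies in $B(c,R)$ and has measure at least $\mu/(10.5\tau)$. So there are at most $10.5\tau V/\mu$ such centers. For each of them,
$$\left|\frac{d(x,z)}{\tau(x)}-\frac{d(c,z)}\tau\right|\le\frac h{\tau(x)}+\frac{d(c,z)\,h}{\tau(x)\,\tau}\le\frac{21h}\tau.$$
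A union bound completes the proof. ■

**Theorem 9** *Suppose a metric min-sum instance has the $(1+\alpha,\epsilon,\rho)$-property. From $(S,d)$ alone we can compute in polynomial time $O(\log(n\Delta))$ partitions, one of which has expected error $O(\delta+\sqrt{\delta\rho})$. Given $k$, we can convert them into $k$-clusterings, one of which has expected error $O(\delta+\rho)$.*

**Proof:** The list consists of $\mathcal Z$ and the outputs of Algorithm 2 for all powers of two $\mu$ in $[d_{\min}/(3072n),\,n^2d_{\max}]$. If $\mathrm{OPT}>0$, then $d_{\min}/(3n)\le\lambda\le n^2d_{\max}$. So one of these values satisfies
$$\lambda/1024<\mu\le\lambda/512.\tag{4}$$

Fix that value. For $i\in I$, Lemma 4(c) gives
$$\omega(B(c_i,R_i/32))\ge s_i/4.\tag{5}$$
Since $(R_i/32)(s_i/4)=\lambda/512$, it follows that $\tau(c_i)\le R_i/32$.

Let $A_i$ be the part containing $c_i$. By Lemma 8 its center lies in the territory of $C_i$, so the parts $A_i$ are distinct. The same lemma gives, for an absolute constant $K$,
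$$\mathbf E|C_i\setminus A_i|\le\min\Bigl\{s_i,\ Ke_i\Bigl(1+\frac{m_i}{s_i}\Bigr)\Bigr\}\le Ke_i+\sqrt{Ke_im_i}.\tag{6}$$
By the Cauchy–Schwarz inequality and Lemma 4, the expectation of (3) is $O(\delta+\sqrt{\delta\rho})\,u$.

To obtain a $k$-clustering, keep the $k$ largest parts and add all other points to one of them. Suppose the original partition, restricted to $U$, is at distance $\eta$ from $\mathcal C^*$. Then some $k$ of its parts, or all of them if there are fewer, cover at least $(1-\eta)u$ points. So at most $(\rho+\eta)u$ points are moved, and the new distance is at most $2\eta+\rho$. Finally, $\sqrt{\delta\rho}\le\delta+\rho$. ■

In the inductive setting the algorithm sees only a random sample. It must return a rule that assigns every point of $S$ to a part.

**Theorem 10** *Suppose a metric min-sum instance has the $(1+\alpha,\epsilon,\rho)$-property, that $\mathrm{OPT}>0$, and that we are given $\mu$ satisfying (4). From $t\ge k(1+\rho)/\delta$ independent uniform points of $S$ we obtain a partition of $S$ with expected error $O(\delta+\sqrt{\delta\rho})$. Assigning a new point requires only its $t$ distances to the sample.*

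**Proof:** Run Algorithm 2 with mass $n/t$ on each sample. The measure of any set is then an unbiased estimate of its size.

By Lemma 4(c) and the Chernoff bound, (5) fails for $i\in I$ with probability at most $\exp(-ts_i/(16n))$. When it fails, count all of $C_i$ as mismatched. The expected total of these losses is at most
$$\sum_is_i\exp(-ts_i/(16n))\le16kn/t\le16\delta u.$$
When (5) holds, apply Lemma 8 as before. Its bound is linear in $\omega(B(c_i,R_i))$, whose expectation is at most $s_i+m_i$. So (6) bounds the expected loss from this case, and the proof of Theorem 9 applies. ■

### 3.4 Lower Bounds

**Theorem 11** *There are constants $K_0,c_0>0$ with the following property. Fix $\alpha,\delta\in(0,1]$ and $\rho\ge K_0\delta$, and put $\epsilon=\alpha\delta$. In each case below, for infinitely many $n$, there are an $n$-point metric space and a distribution over pairs $(U,\mathcal C_T)$. Every pair in the support gives the $(1+\alpha,\epsilon,\rho)$-property for min-sum, with the same $u$, $k$ and OPT. Except with probability $e^{-\Omega_{\delta,\rho}(n)}$:*

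*(a) a fixed hierarchy has error at least $c_0\min\{1,\delta\log(\rho/\delta)\}$;*

*(b) a fixed partition has error at least $c_0\min\{1,\sqrt{\delta\rho}\}$;*

*(c) a fixed $k$-clustering has error at least $c_0\min\{1,\rho\}$.*

**Interpretation:** The metric does not depend on the random choice of $U$. By a union bound, the same errors are forced on any algorithm, randomized or not, that returns $2^{o(n)}$ answers.

**Proof:** In (a) and (b) the space is a union of components. We place them so far apart that no clustering of cost at most twice the target's has a part meeting two components. We reach a prescribed value of $u$ by adding one-point components, each of which is an inlier and a target cluster. In all cases $k$ is the number of target clusters. The integer $N$ below tends to infinity, and $n$ is linear in $N$.

**(a)** There is an $h>0$ such that, for every large even $M$, some 3-regular graph on $M$ vertices has at least $h|A|$ edges leaving each set $A$ with $|A|\le M/2$ [13]. Take an even $M$ within 2 of $\sqrt{\rho/\delta}$, and let $\ell=\lfloor\frac12\log_2M\rfloor\ge2$.

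The components are $N$ copies of this graph with its path metric. In each copy, independently choose a uniformly random pair of edges at distance at least $\ell$. Their four endpoints are inliers, and the two edges are target clusters. Set
$$u=\bigl\lceil N\max\{4,\ 33/(\delta\ell),\ M/\rho\}\bigr\rceil.$$
There are at most $NM\le\rho u$ outliers, and the target costs $2N$.

To verify the property, consider a $k$-clustering of $U$ that respects components. For a copy, let $f$ be 4 minus its number of parts. The values $f$ sum to at least $2N$. Call a copy *mixed* if some part meets both of its chosen edges, and let $b$ be the number of mixed copies.

Taking a spanning tree of each part shows that a copy costs at least $f$, and at least $f+\ell-1$ if it is mixed. Hence $\mathrm{OPT}=2N$, and a $(1+\alpha)$-approximation has $b\le2\alpha N/(\ell-1)$.

A mixed copy has $f\le3$, a correctly clustered copy has $f=2$, and every other copy has $f\le1$. So at most $2b$ copies are clustered incorrectly. They contain at most $8b\le32\alpha N/\ell<\epsilon u$ inliers, as required.

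Now fix a hierarchy and intersect its nodes with one copy. Among the intersections of size at most $M/2$, the maximal ones partition the copy. By expansion, at least an $h/3$ fraction of the edges cross this partition. A node that contains both ends of a crossing edge contains more than half of the copy.

Suppose both chosen edges cross. Then they cannot lie in disjoint nodes, so every pruning has a witness in this copy. Only an $O(M^{-1/2})$ fraction of the pairs of edges are at distance less than $\ell$. For large $K_0$, both chosen edges therefore cross with probability at least $h^2/10$.

By the Chernoff bound and Fact 1, the error is $\Omega(N/u)$ except with probability $e^{-\Omega(N)}$. Since $\rho/M=\Omega(\delta M)=\Omega(\delta\ell)$, we have $N/u=\Omega(\min\{1,\delta\ell\})$.

**(b)** Let $q=\lfloor\sqrt{\rho/\delta}\rfloor\ge2$. A *gadget* consists of two sides at distance 1, each made of $q$ coincident points. The components are $Nq$ gadgets, grouped into $N$ blocks of $q$.

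In each block, one uniformly random gadget is *heavy*. All its points are inliers, and its sides are two target clusters. The other gadgets are *light*. In each of them, one uniformly random point from each side is an inlier, and these two points form one target cluster. Set
$$u=\bigl\lceil N\max\{4q,\ 4/\delta,\ 2q^2/\rho\}\bigr\rceil.$$
There are at most $2Nq^2\le\rho u$ outliers, and the target costs $N(q-1)$.

Consider a $k$-clustering of $U$ that respects components. Let $b$ be the number of heavy gadgets that form a single part. Each of them costs $q^2$. At most $b$ gadgets have more parts than in the target, and together they save at most $b$.

In a heavy gadget with two parts, let $x$ and $y$ be the numbers of mismatched points on the two sides, so that $x+y\le q$. The gadget costs
$$q(x+y)-2xy\ge q(x+y)/2.$$
Let $J$ be the total number of mismatched points in such gadgets. The whole clustering has at most $3qb+J$ mismatches, and its cost exceeds the target's by at least
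$$b(q^2-1)+qJ/2\ge\tfrac q4\,(3qb+J).$$
So the target is optimal, and a $(1+\alpha)$-approximation has fewer than $4\alpha N\le\epsilon u$ mismatches.

Now fix a partition of $S$. In a given gadget, let $\pi$ be the fraction of pairs from opposite sides that the partition keeps together. If the gadget is light, it contains a witness with probability $1-\pi$. If it is heavy, then by averaging some perfect matching between its sides contains at least $\pi q$ witnesses. The expected number of disjoint witnesses in the gadget is thus at least
$$(1-1/q)(1-\pi)+\pi\ge1/2.$$
The blocks are independent, and each contributes at most $2q$ witnesses. By Hoeffding's inequality there are at least $Nq/4$ disjoint witnesses, except with probability $e^{-\Omega(N)}$. Finally, $Nq/u=\Omega(\min\{1,\sqrt{\delta\rho}\})$.

**(c)** Take $k+j$ points at pairwise distance 1, where $j=\lfloor k\min\{1,\rho\}\rfloor$ and $k$ is large. Let $U$ be a uniformly random $k$-subset, with singletons as target clusters. The target is the only clustering of cost zero, so the property holds.

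A fixed $k$-clustering of $S$ keeps at least $j/2$ disjoint pairs together. Each such pair lies in $U$ with probability at least $1/5$, and it is then a witness. By the bounded differences inequality for sampling without replacement, at least $j/20$ of them do so, except with probability $e^{-\Omega(j^2/k)}$. ■

## 4 The Correlation Clustering Problem

The upper bound in this section combines two known tools: the removal of outliers by linear programming, following Devvrit, Krishnaswamy and Rajaraman [16], and the isolation argument of [7]. We include it to show that the lower bound of Theorem 14 has the right dependence on $\rho$.

A *bad triangle* has two $+$ pairs and one $-$ pair. We use the following guarantee of Ailon, Charikar and Newman [3]. Suppose nonnegative weights on the pairs sum to at least 1 on every bad triangle. Then their pivot algorithm returns a partition whose expected cost is at most three times the total weight.

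**Lemma 12** *Under the $(1+\alpha,\epsilon,\rho)$-property for correlation clustering, fewer than $8\epsilon u$ inliers lie in clusters of $\mathcal C^*$ of size at most $\sigma=\mathrm{OPT}/(8\delta u)$.*

**Proof:** Otherwise, select $q=\lceil6\epsilon u\rceil+1\le8\epsilon u$ such points. Isolate those that are not already singletons. Merge the others in pairs, leaving out at most one. The cost rises by at most $q\sigma\le\alpha\mathrm{OPT}$.

Isolating $a$ points from a cluster of size $p\ge2$ creates $\min\{a,\lfloor p/2\rfloor\}\ge a/3$ disjoint witnesses. Each merged pair is also a witness. So there are at least $(q-1)/3\ge2\epsilon u$ disjoint witnesses, which contradicts the property. ■

**Theorem 13** *Suppose a complete correlation clustering instance has the $(1+\alpha,\epsilon,\rho)$-property, and that we are given $m$ with $|S\setminus U|\le m\le\rho u$. Then we can compute in polynomial time one partition with expected error $O(\delta+\rho)$.*

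**Proof:** Introduce a variable $y_v\ge0$ for each point and a variable $z_e\ge0$ for each pair. Minimize $\sum_e z_e$ subject to $\sum_v y_v\le m$ and to the condition that the six variables of each bad triangle sum to at least 1. The indicators of the outliers and of the disagreements of $\mathcal C^*$ are feasible, so the value is at most OPT.

Remove the at most $6m$ points with $y_v\ge1/6$, and make them singletons. On the remaining points, the weights $2z$ cover every bad triangle. The pivot algorithm therefore partitions these points at a cost $X$ with $\mathbf EX\le6\,\mathrm{OPT}$.

Let $W$ be the set of remaining inliers. For $x\in W$, let $A(x)$ and $A'(x)$ be its parts in $\mathcal C^*$ and in the output, both intersected with $W$. Put $f(x)=|A(x)\triangle A'(x)|$. A pair treated differently by the two partitions is paid for by one of them, so
$$\sum_{x\in W}f(x)\le2(\mathrm{OPT}+X).$$

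Call $x$ *settled* if $f(x)<|A(x)\cap A'(x)|$. In that case the intersection is more than half of each of the two sets. These pairs of parts therefore form a matching, under which no settled point is mismatched. An unsettled point has $|A(x)|\le2f(x)$.

At most $12m$ inliers are removed or belong to a cluster that loses more than half of its points. Let $J$ be the set of all other unsettled points. Each $x\in J$ lies in a cluster of $\mathcal C^*$ of size at most $4f(x)$.

If $\mathrm{OPT}=0$, then $X=0$ and $J$ is empty. Otherwise Lemma 12 gives
$$\mathbf E|J|\le8\epsilon u+\frac{8(\mathrm{OPT}+\mathbf EX)}\sigma=O(\delta u).$$
At most $12m+|J|$ inliers are mismatched, and the theorem follows. ■

For this objective a hierarchy does not improve the dependence on $\rho$.

**Theorem 14** *Fix $\rho>0$. For infinitely many $n$ there are a complete signed graph on $n$ points and a distribution over pairs $(U,\mathcal C_T)$, each of which gives the $(1+\alpha,\epsilon,\rho)$-property for all $\alpha,\epsilon>0$. Any fixed hierarchy has error $\Omega(\min\{1,\rho\})$, except with probability $e^{-\Omega_\rho(n)}$.*

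**Proof:** Let the $+$ pairs form $N$ disjoint 6-cycles. In each cycle, choose two opposite edges uniformly at random. Their endpoints are inliers, and the two edges are target clusters. Add inliers with no $+$ pairs, as singleton clusters, until $u=\lceil N\max\{4,2/\rho\}\rceil$. The target is the unique partition of $U$ with cost zero, so the property holds.

Fix a hierarchy and a cycle, with vertices numbered modulo 6. Suppose each of the three choices admits a pruning with no witness in this cycle. Then for every $i$ there is a node $A_i$ that contains $i$ and $i+1$ but not $i+3$.

Let $A_j$ be a largest of these nodes. It meets $A_{j+1}$, so it contains $A_{j+1}$ and hence $j+2$. It therefore meets $A_{j+2}$, so it contains $j+3$, a contradiction.

Thus in each cycle, independently and with probability at least $1/3$, every pruning has a witness. The Chernoff bound and Fact 1 give error $\Omega(N/u)$. ■

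## 5 Conclusions and Open Questions

For metric min-sum in the agnostic model, the harm done by outliers is linear in $\rho$ for $k$-clusterings, of order $\sqrt{\rho}$ for unrestricted partitions, and logarithmic for hierarchies. Each rate is attained in polynomial time and is optimal once $\rho\ge K_0\delta$. For correlation clustering on complete graphs the harm is linear even for hierarchies.

Several questions are not settled here. Our lower bounds use many clusters, and we do not know the full trade-off between list size and error when $k$ is small. The separation bound of Theorem 6 is linear in the distance, so it does not give error $O(\delta)$ for $k$-means even without outliers. Is there one hierarchy that is optimal for min-sum and $k$-means together? Finally, our methods do not address correlation clustering on incomplete graphs, which is also raised in [7].
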